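\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\T}{{\bf T}}
\newcommand{\N}{{\bf N}}
\newcommand{\V}{{\bf V}}
\newcommand{\X}{{\bf X}}
\newcommand{\Y}{{\bf Y}}
\newcommand{\Z}{{\bf Z}}

\begin{document}

\title{Polynomial-time recovery of noise-buried quantized low rank tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Noise filtering algorithms are proposed for complex $2\times\dots\times2$ tensors with $M$ elements. For every $\gamma\in(0,1]$ there is $c>0$ such that, for large $M$, any tensor of canonical rank at most $M^c$ is recovered in time $M^{O(\log(2/\gamma))}$ with a Frobenius error of at most $M^\gamma$ times the spectral norm of the noise, plus an optimization tolerance. No conditioning or signal strength is assumed; the rank of the output is not constrained. For white noise the error is $M^{\gamma+o(1)}$, against $M^{1/4}$ for rank-one matrices with the same element count. For tensor trains of a fixed rank $R$ the same white noise error is reached in time $M^{O(R^2\log(2/\gamma))}$. For small $\gamma$, both exponents are optimal up to constant factors among methods that measure the noise by the spectral norm of a linear matricization. In that model, tensor trains of slowly growing rank gain no power of $M$ from quantization at polynomial size.
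\end{abstract}

\section{Introduction}

A vector of $M=2^d$ noisy measurements can be read as a square matrix or as a $d$-dimensional $2\times\dots\times2$ tensor. The second reading is called quantization \cite{qtt}. For rank-one data and white noise of unit variance, a matrix approximation leaves a worst-case error of order $M^{1/4}$. Petrov and Zamarashkin \cite{pz} showed that a tensor approximation leaves only a power of $\log M$, provided that it fits the noisy data at least as well as the true tensor does. They observed similar laws for higher canonical and Tensor-Train ranks and proposed quantization as a noise filter. The covering number bounds of \cite{zk,rss} give the corresponding estimates for all ranks.

The proviso is the difficult part. In the experiments of \cite{pz}, ALS violates it when both the dimension and the noise are large, and the approximation is then lost. For a fixed dimension such a failure is believed to be unavoidable. Efficient methods need a signal of order $M^{1/4}$ \cite{mr,hss,zx}, and the known way of spending a larger polynomial time gains a constant factor \cite{kikuchi,kx}. The guarantees for tensor trains rely on a spectral initialization and on lower bounds for singular values \cite{ttoi,qwz}. It was therefore unclear how much of the advantage of quantization is available to an efficient algorithm.

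This work shows that the answer depends on the format. In the canonical format, polynomial time suffices to reach the error $M^\gamma$ for any fixed $\gamma>0$, even when the rank is a small power of $M$ and the decomposition is degenerate. The exponent of the running time does not depend on the rank. In the Tensor-Train format the same error is reached for every fixed rank $R$, but with an exponent proportional to $R^2$. To our knowledge, no polynomial-time method was known to improve on $M^{1/4}$ by a power of $M$ for all quantized tensors of a given rank $R\ge2$.

We also show that the factor $R^2$ is necessary for every linear matricization of the data, a class that contains unfoldings, Hankel matrices and exhaustive search. The usual order of difficulty is thus reversed in this class: the canonical format, where a best approximation may not exist \cite{silva}, is the easier one to filter. Our lower bounds do not cover arbitrary algorithms.

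\section{Noise perturbation functional for quantized tensors}

All tensors are complex, all mode sizes equal $2$, and $d\ge2$. We write $(\X,\Y)_F=\sum_i X_i\overline{Y_i}$. For a set of modes $A$, the unfolding $\T_{[A]}$ has rows indexed by $A$ and columns indexed by the other modes. The spectral and nuclear matrix norms are $\|\cdot\|_2$ and $\|\cdot\|_*$. Consider the sets
\begin{align*}
{\cal C}_R&=\text{the closure of }\{\T:\ \T\text{ has canonical rank at most }R\},\\
{\cal T}_R&=\{\T:\ \operatorname{rank}\T_{[\{1,\dots,s\}]}\le R\text{ for all }s\}.
\end{align*}
The second is the Tensor-Train format \cite{tt}. Every unfolding of a tensor from ${\cal C}_R$ has rank at most $R$, so ${\cal C}_R\subset{\cal T}_R$.

As in \cite{pz}, an algorithm ${\cal P}$ is assessed by
\[
\varepsilon_{\cal P}(\T,\N):=\|{\cal P}(\T+\N)-\T\|_F .
\]
The noise $\N$ is arbitrary unless stated otherwise, and is measured by
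\[
\|\N\|_{(R)}:=\max\{|(\N,\V)_F|:\ \V\in{\cal T}_R,\ \|\V\|_F\le1\},\qquad \|\N\|_\sigma:=\|\N\|_{(1)} .
\]
The latter is the tensor spectral norm. Real data are allowed, but the maxima are always taken over complex $\V$. By white noise we mean independent standard real or complex Gaussian elements. Running time is counted in arithmetic operations, with an SVD counted at polynomial cost. The letters $\mu,\mu_1,\mu_2$ denote positive absolute constants.

\section{Test set framework}

A grid that approximates every unit rank-one tensor has superpolynomial size. We will only need every tensor to have a noticeable inner product with some grid element, and then a fixed resolution per mode is enough. Such mode-by-mode discretization is a known way to approximate tensor norms \cite{hhjl}, and grids on Tensor-Train cores appear in \cite{rss,sc}.

\begin{lemma}[Test sets]\label{l:test}
For $R\ge1$, $0<\gamma\le1$ and $n\le d$ there is a set ${\cal V}_{n,R}\subset{\cal T}_R$ of at most $M^{4R^2\log_2(10/\gamma)}$ tensors of dimension $n$ and norm at most one, such that every $n$-dimensional $\Z$ satisfies
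\[
\|\Z\|_{(R)}\le M^\gamma\max_{\V\in{\cal V}_{n,R}}|(\Z,\V)_F| .
\]
For $R\le M$ it can be listed in time $M^{O(R^2\log(2/\gamma))}$.
\end{lemma}
\begin{proof}
Let ${\cal B}$ be the unit ball of the spectral norm in $\mathbb C^{2R\times R}$. For $G_1,\dots,G_n\in{\cal B}$ put
\[
U_0=e_1^T,\qquad U_s=(U_{s-1}\otimes I_2)G_s,\qquad \operatorname{vec}(\V)=U_ne_1 .
\]
Then $\V\in{\cal T}_R$ and $\|\V\|_F\le1$. Every such tensor arises in this way, as is seen by orthogonalizing its cores and padding them with zeros.

Put $\eta=\gamma/2$. Greedy selection from a fine cubic grid gives, in time $(R/\eta)^{O(R^2)}$, an $\eta$-grid ${\cal G}\subset{\cal B}$ for the spectral norm with at most $(5/\eta)^{4R^2}$ elements. A linear functional $f$ satisfies $\max_{\cal B}|f|\le\max_{\cal G}|f|+\eta\max_{\cal B}|f|$. Since $\V$ is linear in each core, we can replace the cores by elements of ${\cal G}$ one at a time and lose at most a factor $(1-\eta)^n\ge4^{-\eta d}=M^{-\gamma}$.
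\end{proof}

Taking $\gamma=1/d$ and applying a union bound, we recover the known white noise estimate \cite{rss}
\begin{equation}\label{e:white}
\big(\E\|\N\|_{(R)}^2\big)^{1/2}\le\mu R\sqrt{d\ln d}.
\end{equation}

For rank one, a gain over matrices appears already at the cost of a fast Fourier transform.

\begin{proposition}[Rank one]\label{p:one}
There is a randomized algorithm with running time $O(M\log M)$ such that, for every rank-one $\T$ and every $\N$, we have $\varepsilon_{\cal P}(\T,\N)\le M^{0.23}\|\N\|_\sigma$ with probability tending to one as $d\to\infty$.
\end{proposition}
\begin{proof}
Pass to an independent uniformly random orthonormal basis in every mode. Find the element of $\Y=\T+\N$ with the largest modulus, and let $y_1,\dots,y_d$ be the fibers through it. Return the projection of $\Y$ onto $y_1\otimes\dots\otimes y_d$, or zero if $\Y=0$.

Write $\T=\lambda\, x_1\otimes\dots\otimes x_d$ with unit $x_s$ and $\lambda\ge0$, and put $\nu=\|\N\|_\sigma$. The largest element of $\T$ has modulus $\lambda\theta$, where $\theta^2$ is a product of $d$ independent variables uniform on $[\frac12,1]$. Their logarithms have mean $\ln2-1$, so $\theta\ge M^{-0.222}$ with probability tending to one.

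If $\lambda\theta\le4\nu$, the error is at most $\nu+\lambda\le5\nu/\theta$. Otherwise, the element of $\T$ at the selected position has modulus at least $\lambda\theta-2\nu\ge\lambda\theta/2$. Hence $\|y_s-c_sx_s\|_2\le\nu$ for some $|c_s|\ge\lambda\theta/2$, and the sine of the angle between $x_s$ and $y_s$ is at most $2\nu/(\lambda\theta)$. Squared sines are subadditive under tensor products, so the error is at most $\nu+2\sqrt d\,\nu/\theta$.
\end{proof}

This argument does not extend to higher ranks term by term. As stressed in \cite{pz}, the rank-one terms of a unit tensor can be arbitrarily large and cancel each other. Enumerating tensors of rank $R$ instead would put $R$ into the exponent of the running time. The next section shows that rank-one tests are nevertheless sufficient.

\section{Bounds for the set of canonical tensors}

Let us state the main result of the paper.

\begin{theorem}[Recovery in the canonical format]\label{t:cp}
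Let $1\le R\le M/2$, $\rho=\log_2(2R)/d$, $0<\gamma\le1$ and $0<\xi\le\frac12$. There is a deterministic algorithm ${\cal P}$ with running time $M^{O(\log(2/\gamma))}\log(1/\xi)$ such that for all $\T\in{\cal C}_R$ and all $\N$
\[
\varepsilon_{\cal P}(\T,\N)\le M^{\gamma+\mu\rho\log_2(2/\rho)}\,\|\N\|_\sigma+\xi\,\|\T+\N\|_F .
\]
The algorithm does not use the noise level. Its output need not belong to ${\cal C}_R$.
\end{theorem}

Since $\rho\log_2(2/\rho)\to0$ as $\rho\to0$, the factor in front of $\|\N\|_\sigma$ is at most $M^{2\gamma}$ for $R\le M^{c(\gamma)}$ and large $M$. The plan of the proof is as follows.
\begin{itemize}
\item In place of well-conditioned rank-one terms, we use tensors that differ from a rank-one tensor in few modes. These have short orthogonal expansions.
\item Under a mild condition on its unfoldings, a tensor correlates with a tensor of this kind, and is therefore visible to rank-one tests. We prove this by contracting a random half of the modes with random vectors.
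\item We fit the data on the rank-one test set and penalize the nuclear norms of all unfoldings. There are only $M$ unfoldings, so this convex problem has polynomial size. The penalty forces the error either to be small or to satisfy the above condition.
\end{itemize}
The first two steps adapt ideas from quantum information: the swap operators of the product test \cite{hm}, and the almost product states of the exponential de Finetti theorem \cite{renner}. Sums of nuclear norms of unfoldings are a standard penalty \cite{tshk}.

Let us say that a tensor $b$ has \emph{degree at most $k$} if, after some unitary change of basis in each mode, its elements $b_i$ vanish for all binary multiindices $i$ with $|i|>k$. Here $|i|$ is the number of ones in $i$. Degree zero means rank at most one, and the standard degenerate limit of rank-two tensors has degree one.

Let $F_s$ exchange the two copies of mode $s$ in $b\otimes b$. These operators are commuting Hermitian involutions. For an operator $W$ write $\langle W\rangle_b=(W(b\otimes b),b\otimes b)_F$. A direct calculation gives
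\begin{equation}\label{e:swap}
\Big\langle\prod_{s\in C}F_s\Big\rangle_b=\tr\big(b_{[C]}b_{[C]}^*\big)^2 .
\end{equation}
We will use the positive semidefinite operators
\[
\Pi_A=\prod_{s\in A}\frac{I+F_s}2,\qquad \Theta_B=\prod_{s\in B}\frac{3I-F_s}2 .
\]

Firstly, let us show that $\Theta_B$ controls the distance to tensors of low degree.

\begin{lemma}[Degree truncation]\label{l:tail}
For every tensor $b$ with the set of modes $B$ and every integer $k\ge0$ there is $b'$ of degree at most $k$ such that
\[
\|b'\|_F\le\|b\|_F,\qquad \|b-b'\|_F\le\langle\Theta_B\rangle_b^{1/4}\,(4/5)^{k/12}.
\]
\end{lemma}
\begin{proof}
By homogeneity, assume $\|b\|_F=1$, and put $J=\langle\Theta_B\rangle_b$. In mode $s$ choose the basis in which $b_{[\{s\}]}b_{[\{s\}]}^*=\operatorname{diag}(1-p_s,p_s)$ with $p_s\le\frac12$. Then $p:=\sum_sp_s=\sum_i|i|\,|b_i|^2$.

We have $\Theta_B=2^H$ for $H=\sum_s(I-F_s)/2$. By (\ref{e:swap}), $\langle H\rangle_b=\sum_sp_s(1-p_s)\ge p/2$. Jensen's inequality, used twice, gives
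\[
J\ge2^{p/2},\qquad \sum_i2^{-|i|}|b_i|^2\ge2^{-p}\ge J^{-2}.
\]
On the two copies of one mode, in the basis $00,01,10,11$,
\[
\frac{3I-F_s}2-\operatorname{diag}(1,\tfrac54)\otimes\operatorname{diag}(1,\tfrac12)
=\begin{bmatrix}0&0&0&0\\0&1&-\frac12&0\\0&-\frac12&\frac14&0\\0&0&0&\frac38\end{bmatrix}\succeq0 .
\]
Inequalities between positive semidefinite matrices are preserved by Kronecker products. Hence
\[
J\ge\sum_i(5/4)^{|i|}|b_i|^2\cdot\sum_i2^{-|i|}|b_i|^2,\qquad\text{so}\qquad \sum_i(5/4)^{|i|}|b_i|^2\le J^3 .
\]
Let $b'$ keep the elements with $|i|\le k$. Then
\[
\|b-b'\|_F^2\le\min\{1,J^3(4/5)^k\}\le\big(J^3(4/5)^k\big)^{1/6}.\qedhere
\]
\end{proof}

Secondly, let us apply this to random contractions. For a unit tensor $\Z$ and a splitting of the modes into $A$ and $B$, denote
\[
J_A=\langle\Pi_A\Theta_B\rangle_\Z,\qquad r_A=2^{-|A|}\sum_{C\subset A}\|\Z_{[C]}\|_* .
\]
Define $J_B$ and $r_B$ symmetrically. A tensor with no modes is a scalar.

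\begin{lemma}[Random contraction]\label{l:contr}
For every unit tensor $v$ with the modes $B$ and every $k\ge0$ there is a unit tensor $b$ of degree at most $k$ such that
\[
|(v,b)_F|\ge\|\Z_{[A]}\bar v\|_2^{3/2}\,r_A^{-1/2}-J_A^{1/4}(4/5)^{k/12}.
\]
\end{lemma}
\begin{proof}
Let $g_s$, $s\in A$, be independent standard complex Gaussian vectors multiplied by $2^{-1/4}$, so that $\E(g_sg_s^*)^{\otimes2}=(I+F_s)/2$. Put $g=\bigotimes_{s\in A} g_s$ and $z=\Z_{[B]}\bar g$. Then $\E\langle W\rangle_z=\langle\Pi_AW\rangle_\Z$ for every $W$ acting on the copies of the modes $B$. In particular,
\[
\E\|z\|_F^4\le1,\qquad \E\langle\Theta_B\rangle_z=J_A .
\]
Let $\omega$ be the maximum of $|(v,b)_F|$ over unit $b$ of degree at most $k$. By Lemma \ref{l:tail}, $|(z,v)_F|\le\omega\|z\|_F+\langle\Theta_B\rangle_z^{1/4}(4/5)^{k/12}$. Minkowski's inequality gives
\[
\big(\E|(z,v)_F|^4\big)^{1/4}\le\omega+J_A^{1/4}(4/5)^{k/12}.
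\]

To bound the left side from below, put $u=\Z_{[A]}\bar v$ and note that $(z,v)_F=(u,g)_F$. For $C\subset A$ we have $u_{[C]}=\Z_{[C]}(I\otimes\bar v)$, so $\|u_{[C]}\|_*\le\|\Z_{[C]}\|_*$. H\"older's inequality for the singular values gives $\|u\|_F^6\le\|u_{[C]}\|_*^2\,\tr(u_{[C]}u_{[C]}^*)^2$. By (\ref{e:swap}) and the convexity of $t^{-2}$,
\[
\E|(u,g)_F|^4=\langle\Pi_A\rangle_u=2^{-|A|}\sum_{C\subset A}\tr\big(u_{[C]}u_{[C]}^*\big)^2\ge\frac{\|u\|_F^6}{r_A^2}.\qedhere
\]
\end{proof}

Let now $A$ be a uniformly random set of modes and $C$ a uniformly random subset of $A$. Define
\[
\|\Z\|_\diamond:=\E\|\Z_{[A]}\|_*+\E\|\Z_{[C]}\|_* .
\]
This norm is an explicit weighted sum of $M$ nuclear norms. The sharp comparison of $\|\cdot\|_F$ with $\|\cdot\|_\sigma$ for real rank-two tensors is found in \cite{eu}. The error of a convex method has no small rank, so we need the following stable form.

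\begin{theorem}[Norm comparison]\label{t:cmp}
Let $r\ge2$, and let $k=O(\ln r)$ be the least integer with $\sqrt2\,(4/5)^{k/12}\le(4r)^{-7}$. Then every tensor $\Z$ satisfies
\[
\|\Z\|_F\le\max\Big\{\Gamma_r\|\Z\|_\sigma,\ \frac{\|\Z\|_\diamond}r\Big\},\qquad
\Gamma_r:=(4r)^{11}\Big(\sum_{j\le2k}\binom dj\Big)^{1/2}.
\]
\end{theorem}
\begin{proof}
Assume $\|\Z\|_F=1$ and $\|\Z\|_\diamond\le r$, and put $q=4r$. The average of $(I+F_s)/2$ and $(3I-F_s)/2$ is $I$. For a uniformly random splitting this gives $\E J_A=\E J_B=1$, and hence
\[
\E\Big(J_A+J_B+\frac{\|\Z_{[A]}\|_*+r_A+r_B}r\Big)\le4 .
\]
All terms are nonnegative. We can thus fix a splitting with $J_A,J_B\le4$ and $\|\Z_{[A]}\|_*,r_A,r_B\le q$. The subtracted term in Lemma \ref{l:contr} is then at most $q^{-7}$ on either side.

Write the SVD for this splitting as $\Z=\sum_j\sigma_j\,w_j\otimes v_j$. Since $1\le\sigma_1\|\Z_{[A]}\|_*$, we have $\sigma_1\ge q^{-1}$. Lemma \ref{l:contr} for $v_1$ gives a unit $b$ of degree at most $k$ with $|(v_1,b)_F|\ge q^{-2}-q^{-7}\ge q^{-3}$. The tensor $u=\Z_{[A]}\bar b$ then has
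\[
\|u\|_F\ge\sigma_1|(v_1,b)_F|\ge q^{-4}.
\]
Put $\hat u=u/\|u\|_F$. The contraction of $\Z$ with $\hat u$ over the modes $A$ has norm at least $|(\Z,\hat u\otimes b)_F|=\|u\|_F$. Lemma \ref{l:contr}, with $A$ and $B$ exchanged, gives a unit $a$ of degree at most $k$ with $|(\hat u,a)_F|\ge q^{-13/2}-q^{-7}\ge q^{-7}$. Therefore
\[
|(\Z,a\otimes b)_F|=|(u,a)_F|\ge q^{-11}.
\]
The unit tensor $a\otimes b$ has degree at most $2k$, so it is a combination of at most $\sum_{j\le2k}\binom dj$ orthonormal rank-one tensors. The Cauchy--Schwarz inequality gives $\|\Z\|_\sigma\ge1/\Gamma_r$.
\end{proof}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem \ref{t:cp}]
Let $\Y=\T+\N$, $r=8\sqrt{2R}$ and $\Gamma=M^\gamma\Gamma_r$. With the rank-one test set of Lemma \ref{l:test}, put $\|\Z\|_{\cal V}=\max_{\V\in{\cal V}_{d,1}}|(\Z,\V)_F|$. The algorithm minimizes the convex function
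\[
f(\X)=\Gamma\,\|\Y-\X\|_{\cal V}+\frac1r\|\X\|_\diamond
\]
up to an additive error $\frac\xi2\|\Y\|_F$. The value and a subgradient of $f$ are computable in time $M^{O(\log(2/\gamma))}$. Its Lipschitz constant is $M^{O(1)}$, and its minimizers have norm at most $r\Gamma\|\Y\|_F$. The ellipsoid method thus has the stated running time.

Let $\T+\Z$ be the output. We use the standard splitting of the nuclear norm \cite{rfp}. Let $P$ and $Q$ project onto the column and row spaces of an unfolding $\T_{[A]}$, and put $Z''=(I-P)\Z_{[A]}(I-Q)$ and $Z'=\Z_{[A]}-Z''$. Then $\operatorname{rank}Z'\le2R$ and $\|Z'\|_F\le\|\Z\|_F$, so
\[
\|\T_{[A]}+\Z_{[A]}\|_*\ge\|\T_{[A]}\|_*+\|Z''\|_*-\|Z'\|_*\ge\|\T_{[A]}\|_*+\|\Z_{[A]}\|_*-2\sqrt{2R}\,\|\Z\|_F .
\]
This holds for every $A$. The weights in $\|\cdot\|_\diamond$ add up to $2$, hence
\[
\|\T+\Z\|_\diamond\ge\|\T\|_\diamond+\|\Z\|_\diamond-\frac r2\|\Z\|_F .
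\]
Combining this with $f(\T+\Z)\le f(\T)+\frac\xi2\|\Y\|_F$ and $\|\N\|_{\cal V}\le\|\N\|_\sigma$, we obtain
\[
\Gamma\|\Z\|_{\cal V}+\frac1r\|\Z\|_\diamond\le2\Gamma\|\N\|_\sigma+\frac12\|\Z\|_F+\frac\xi2\|\Y\|_F .
\]
By Lemma \ref{l:test} and Theorem \ref{t:cmp}, the left side is at least $\|\Z\|_F$. Thus
\[
\|\Z\|_F\le4\Gamma\|\N\|_\sigma+\xi\|\Y\|_F .
\]
Finally, $\ln r$ and $k$ are $O(\rho d)$, and $\sum_{j\le2k}\binom dj\le\rho^{-2k}(1+\rho)^d$. This gives $4\Gamma_r\le M^{\mu\rho\log_2(2/\rho)}$.
\end{proof}

\section{Bounds for the set of tensor trains}

A tensor train has low rank only along $d-1$ prescribed unfoldings, so the previous argument does not apply. Instead, we modify TT-SVD \cite{tt}. Each SVD will be applied to a few inner products with test tensors, chosen by the maximal volume principle \cite{maxvol}.

\begin{theorem}[Recovery in the Tensor-Train format]\label{t:tt}
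Let $1\le R\le M$ and $0<\gamma\le1$. There is a deterministic algorithm ${\cal P}$ with output in ${\cal T}_R$ and running time $M^{O(R^2\log(2/\gamma))}$ such that for all $\T\in{\cal T}_R$ and all $\N$
\[
\varepsilon_{\cal P}(\T,\N)\le6\sqrt d\,R^{3/2}M^\gamma\,\|\N\|_{(R)} .
\]
\end{theorem}
\begin{proof}
Let $\Y=\T+\N$ and $U_0=1$. For $s=1,\dots,d-1$ perform the following steps.
\begin{enumerate}
\item Form $Y_s=(U_{s-1}\otimes I_2)^*\,\Y_{[\{1,\dots,s\}]}$, which has at most $2R$ rows, and the columns $Y_s\bar v$ for all $v\in{\cal V}_{d-s,R}$.
\item Among these columns select a basis $B_s$ of their span, in which every column has coefficients of modulus at most $2$.
\item Let $Q_s$ hold $R$ dominant left singular vectors from a full SVD of $B_s$, or $Q_s=I$ if there are fewer than $R$ rows. Put $U_s=(U_{s-1}\otimes I_2)Q_s$.
\end{enumerate}
Return $P_{d-1}\Y$, where $P_s=U_sU_s^*\otimes I$.

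Step 2 is done as follows. Gram--Schmidt with column pivoting gives a basis whose volume is within a factor $(2R)!$ of the maximum, because the $j$-th coordinate of any column in the resulting orthonormal basis is bounded by the $j$-th pivot. While some coefficient exceeds $2$, exchange the corresponding columns. Each exchange at least doubles the volume, so there are $O(R\ln 2R)$ of them.

Put $\nu=\|\N\|_{(R)}$ and split $Y_s=T_s+N_s$. For a unit vector $u$ and a test tensor $v$, the tensor $((U_{s-1}\otimes I_2)u)\otimes v$ lies in ${\cal T}_R$ and has norm at most one. Hence $\|N_s\bar v\|_2\le\nu$. Since $\operatorname{rank}T_s\le R$, it follows that
\[
\|(I-Q_sQ_s^*)B_s\|_2=\sigma_{R+1}(B_s)\le\sqrt{2R}\,\nu .
\]
The coefficient vectors in step 2 have norm at most $2\sqrt{2R}$. So the matrix $D_s=(I-Q_sQ_s^*)T_s$ satisfies
\[
\|D_s\bar v\|_2\le4R\nu+\nu\le5R\nu\qquad\text{for all }v\in{\cal V}_{d-s,R}.
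\]
For unit $u$, the row $z=u^*D_s$ is a contraction of $\T$ over its first $s$ modes, and thus belongs to ${\cal T}_R$. Lemma \ref{l:test} gives $\|z\|_F=\|z\|_{(R)}\le5RM^\gamma\nu$. As $\operatorname{rank}D_s\le R$, we get $\|D_s\|_F\le5R^{3/2}M^\gamma\nu$.

The ranges of the projectors $P_s$ are nested, and $\|(P_{s-1}-P_s)\T\|_F=\|D_s\|_F$. Hence $\|\T-P_{d-1}\T\|_F\le5\sqrt d\,R^{3/2}M^\gamma\nu$. The range of $P_{d-1}$ is contained in ${\cal T}_R$, so $\|P_{d-1}\N\|_F\le\nu$.
\end{proof}

Both theorems allow arbitrary noise, and so apply to compressed measurements. For comparison, nuclear norm minimization on the square unfolding uses on the order of $R\sqrt M$ Gaussian measurements \cite{square}.

\begin{corollary}
Let $\T$ belong to ${\cal C}_R$ or ${\cal T}_R$, and let $\Lambda$ be the factor in front of the noise norm in the corresponding theorem. Given $O(t\Lambda^2R^2d\ln d)$ values $(\T,{\bf G}_j)_F$ with known independent white noise tensors ${\bf G}_j$, one can recover $\T$ with relative error $2^{-t}$ by $t$ calls of ${\cal P}$, with probability at least $1-t/M$.
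\end{corollary}
\begin{proof}
Start from $\X=0$. At each step take $n$ fresh measurements and replace $\X$ by ${\cal P}(\Y)$, where $\Y=\X+\frac1n\sum_j(\T-\X,{\bf G}_j)_F\,{\bf G}_j$. For fixed $\V$ of norm at most one, $(\Y-\T,\V)_F$ is an average of independent centered variables with subexponential norm $O(\|\T-\X\|_F)$. Take $n=\lceil\mu\Lambda^2R^2d\ln d\rceil$. Bernstein's inequality and Lemma \ref{l:test} with $\gamma=1/d$ give $\|\Y-\T\|_{(R)}\le\|\T-\X\|_F/(4\Lambda)$ with probability at least $1-1/M$.

The error is then divided by four. In the canonical case take $\xi=2^{-t}/(8\sqrt M)$. As long as $\|\T-\X\|_F\le\|\T\|_F$ we have $\|\Y\|_F\le2\sqrt M\|\T\|_F$, so the tolerance adds at most $2^{-t-2}\|\T\|_F$. By induction, the relative error after $j\le t$ steps is at most $2^{-j}$.
\end{proof}

\section{Sharpness of the bounds}

Let us call a nonzero linear map ${\cal A}$ from tensors to $S\times S$ matrices a \emph{matricization} of size $S$. Rectangular matrices are included by padding with zeros. Unfoldings, Hankel matrices and the Kikuchi matrices of \cite{kikuchi} are examples, and a test set is a diagonal matricization. For white noise $\N$ and a closed cone ${\cal K}$ define the \emph{noise gain}
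\[
g({\cal A},{\cal K})=\frac{\big(\E\|{\cal A}(\N)\|_2^2\big)^{1/2}}{\min\{\|{\cal A}(\V)\|_2:\ \V\in{\cal K},\ \|\V\|_F=1\}},\qquad
g_\tau({\cal K})=\inf_{S\le M^\tau}g({\cal A},{\cal K}).
\]
Fitting a tensor of rank $R$ to the data in the norm $\|{\cal A}(\cdot)\|_2$ gives a root mean square error of at most twice the gain for rank $2R$. Conversely, for every $L>1$ some tensor of norm $g/L$ in ${\cal K}$ has a matricization $L$ times smaller than that of the noise.

Lemma \ref{l:test}, Theorem \ref{t:cmp} and (\ref{e:white}) show that, for fixed $\gamma$ and $R=M^{o(1)}$,
\begin{equation}\label{e:upper}
\begin{aligned}
g_\tau({\cal C}_R)&\le M^{\gamma+o(1)}&&\text{at }\tau=4\log_2(10/\gamma),\\
g_\tau({\cal T}_R)&\le M^{\gamma+o(1)}&&\text{at }\tau=4R^2\log_2(10/\gamma).
\end{aligned}
\end{equation}

\begin{theorem}[Lower bounds for all matricizations]\label{t:low}
Let $\tau>0$ and $1\le R\le\sqrt M$.
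\begin{enumerate}
\item[(i)] $g_\tau({\cal T}_R)\ge R^{-1/4}M^{\mu_1\exp(-\mu_2\tau/R^2)}$.
\item[(ii)] For every $\gamma>0$ there is $c_\gamma>0$ such that $g_\tau({\cal T}_R)\ge M^{1/4-\gamma}/\sqrt{2R}$ whenever $\tau\le c_\gamma R^2$.
\item[(iii)] For fixed $\tau$ and $0<\beta\le\frac13$, and $R=\lceil M^\beta\rceil$, we have $g_\tau({\cal C}_R)\ge R^{0.58}$ for all large $d$.
\end{enumerate}
\end{theorem}

Since ${\cal T}_1\subset{\cal C}_R$, part (i) shows that both values of $\tau$ in (\ref{e:upper}) are optimal up to absolute constant factors for fixed $R$ and small $\gamma$. Now let $R\to\infty$ with $R=M^{o(1)}$. By (ii), every matricization of polynomial size has gain at least $M^{1/4-o(1)}$ on ${\cal T}_R$, while on ${\cal C}_R$ any fixed positive power of $M$ is attainable. Part (iii) shows that at polynomial ranks the law $\sqrt R$ observed in \cite{pz} is out of reach of this class.

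The proof uses the familiar link between spectral methods and the moments of the overlap of two random signals \cite{kwb}, in the following form.

\begin{lemma}[Overlap moments]\label{l:mom}
Let $x,y$ be independent identically distributed unit tensors from ${\cal K}$, and $\delta_k=(\E|(x,y)_F|^{2k})^{1/2k}$ for an integer $k\ge1$. Then $g_\tau({\cal K})\ge\delta_k^{-1/2}M^{-\tau/2k}$.
\end{lemma}
\begin{proof}
Write ${\cal A}(x)=\sum_ix_iA_i$ and $\sigma^2=\E\|{\cal A}(\N)\|_2^2$. By Jensen's inequality, $\sum A_iA_i^*$ and $\sum A_i^*A_i$ have norms at most $\sigma^2$. The polynomial $\tr({\cal A}(x){\cal A}(x)^*)^k$ is a linear function of $(x\otimes\bar x)^{\otimes k}$ with coefficients $\tr(A_{i_1}A_{j_1}^*\cdots A_{i_k}A_{j_k}^*)$. Using $|\tr P|^2\le S\|P\|_F^2$ and summing over one index at a time, we bound the sum of their squared moduli by $S^2\sigma^{4k}$. Also $\|\E(x\otimes\bar x)^{\otimes k}\|_F=\delta_k^k$. Hence $\E\|{\cal A}(x)\|_2^{2k}\le S\sigma^{2k}\delta_k^k$.
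\end{proof}

Next we need two estimates for random unitary matrices.

\begin{lemma}[Random traces]\label{l:haar}
For a Haar distributed $r\times r$ unitary matrix $O$, any matrix $B$ and any integer $k\ge1$,
\[
\big(\E|\tr OB|^{2k}\big)^{1/2k}\le\sqrt{\frac{2k}r}\,\|B\|_F,\qquad
\E\exp\Big(-\frac k5\Big(1-\frac{|\tr O|^2}{r^2}\Big)\Big)\le\Big(\frac{5r^2}k\Big)^{r(r-1)/2}.
\]
\end{lemma}
\begin{proof}
The first bound is the Gaussian comparison of \cite{mp}. A standard complex Gaussian matrix has the polar decomposition $G=O|G|$ with independent factors, and $\E|G|=\kappa I$. From $\E\tr|G|^2=r^2$, $\E\tr|G|^4=2r^3$ and H\"older's inequality we get $\kappa\ge\sqrt{r/2}$. By Jensen's inequality, $\kappa^{2k}\E|\tr OB|^{2k}\le\E|\tr GB|^{2k}=k!\,\|B\|_F^{2k}$.

For the second bound, note that $1-|\tr O|^2/r^2\ge\frac1r\sum_j(1-|O_{jj}|^2)$. Given the previous columns, column $j$ is uniform on the unit sphere of a space of dimension $r-j+1$. The conditional probability of $1-|O_{jj}|^2\le u$ is therefore at most $u^{r-j}$. With $h=k/(5r)$, the conditional mean of $e^{-h(1-|O_{jj}|^2)}$ is at most $\int_0^\infty he^{-hu}u^{r-j}du\le(r/h)^{r-j}$. It remains to multiply over $j$.
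\end{proof}

We will build random tensor trains from quantum expanders. By a theorem of Hastings \cite{hastings}, for every even $m\ge4$ and every $r\ge r_0(m)$ there are $r\times r$ unitary matrices $U_1,\dots,U_m$ such that the map ${\cal E}(Z)=\frac1m\sum_iU_iZU_i^*$ satisfies
\begin{equation}\label{e:exp}
\|{\cal E}(Z)\|_F\le\lambda\|Z\|_F\quad\text{for }\tr Z=0,\qquad \lambda=2/\sqrt m .
\end{equation}
The idea that expanders yield $e^{cr^2}$ well separated tuples of matrices is due to Pisier \cite{pisier}.

\begin{proof}[Proof of Theorem \ref{t:low}]
\emph{Bounded ranks.} Let $x$ be a product of independent uniformly random unit vectors. Then $\delta_k^{2k}=(k+1)^{-d}$. Lemma \ref{l:mom} with $k=2^{\lceil2\tau\rceil+1}$ gives $\log_Mg_\tau({\cal T}_1)\ge2^{-2\tau-4}$, and with $k=1$ it gives $g_\tau({\cal T}_1)\ge M^{1/4-\tau/2}$. After adjusting the constants, this proves (i) and (ii) for $R$ below any fixed bound. We may thus assume that $R$ is large, depending on $\gamma$ in case (ii).

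\emph{Construction.} Fix an integer $b\ge4$ and put $m=2^b$, $r=\lfloor R/m\rfloor$ and $n=\lfloor(d-\lceil\log_2r\rceil)/b\rfloor$. Take $U_i$ as in (\ref{e:exp}) and independent Haar unitary matrices $O_1,\dots,O_{n-1}$. Define
\[
x(i_1,\dots,i_n,j)=m^{-n/2}\,e_j^TU_{i_n}O_{n-1}U_{i_{n-1}}\cdots O_1U_{i_1}e_1 .
\]
Encode each $i_s$ by $b$ consecutive modes and $j$ by the remaining modes, padding with zeros. Then $\|x\|_F=1$, and all Tensor-Train ranks are at most $rm\le R$. For an independent copy $y$, built from matrices $O_s'$,
\begin{equation}\label{e:chain}
(x,y)_F=\tr\big({\cal E}{\cal F}_{n-1}{\cal E}\cdots{\cal F}_1{\cal E}(e_1e_1^*)\big),\qquad {\cal F}_s(Z)=O_sZO_s'^{\,*}.
\end{equation}
The maps ${\cal F}_s$ are isometries for the Frobenius norm. Put $\iota=I/\sqrt r$ and write ${\cal E}={\cal E}_1+{\cal E}_0$, where ${\cal E}_1$ is the orthogonal projector onto $\iota$. Then ${\cal E}_0{\cal E}_1={\cal E}_1{\cal E}_0=0$ and $\|{\cal E}_0\|\le\lambda$.

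\emph{Part (ii).} Take $b\ge2/\gamma$ and $k=\lfloor2r^2/m\rfloor$, so that $\sqrt{2k}/r\le\lambda$. Substitute ${\cal E}={\cal E}_1+{\cal E}_0$ into (\ref{e:chain}) and expand into $2^n$ terms. Within a term, two consecutive occurrences of ${\cal E}_1$ enclose a scalar $({\cal F}_t{\cal E}_0\cdots{\cal E}_0{\cal F}_s\iota,\iota)_F$. These scalars involve disjoint sets of random matrices and are independent.

A scalar with $j$ factors ${\cal E}_0$ equals $\tr(O_tB)/\sqrt r$, where $B$ is independent of $O_t$ and $\|B\|_F\le\lambda^j$. By Lemma \ref{l:haar} its $L^{2k}$ norm is at most $\lambda^{j+1}$. We bound the two ends of the term by operator norms and the trace by $\sqrt r\,\|\cdot\|_F$. Every term then has $L^{2k}$ norm at most $\sqrt r\,\lambda^{n-1}$. Since $b(n-1)\ge d-\log_2r-2b$,
\begin{equation}\label{e:delta}
\delta_k\le2\sqrt r\,(4/\sqrt m)^{n-1}\le2R\,M^{-1/2+2/b}.
\end{equation}
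Lemma \ref{l:mom} gives (ii) for $\tau\le\gamma k$, and $k$ is at least a $\gamma$-dependent multiple of $R^2$.

\emph{Part (i).} Take $b=4$, so that $\lambda=\frac12$. Let us bound the norm of ${\cal E}{\cal F}_s{\cal E}$ in terms of $\theta=|({\cal F}_s\iota,\iota)_F|=|\tr O_s'^{\,*}O_s|/r$. For a unit matrix $Z$, let $\alpha$ and $\alpha'$ be the norms of the traceless parts of $Z$ and of ${\cal F}_s{\cal E}Z$. By (\ref{e:exp}),
\[
\|{\cal E}{\cal F}_s{\cal E}Z\|_F^2\le1-\tfrac34(\alpha^2+\alpha'^2),\qquad
\alpha'\ge\sqrt{1-\alpha^2}\sqrt{1-\theta^2}-\tfrac\alpha2\ge\sqrt{1-\theta^2}-\tfrac32\alpha .
\]
Hence $1-\theta^2\le\frac{13}4(\alpha^2+\alpha'^2)$ and $\|{\cal E}{\cal F}_s{\cal E}\|^2\le e^{-(1-\theta^2)/5}$.

The chain (\ref{e:chain}) contains $\lfloor n/2\rfloor\ge d/24$ disjoint blocks of this form. They are independent, and the other factors are contractions. For $k=5r^22^j$ with an integer $j\ge1$, Lemma \ref{l:haar} gives $\delta_k^{2k}\le r^kM^{-jr^2/100}$. Choose $j=\lceil200\tau/r^2\rceil+1$. By Lemma \ref{l:mom},
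\[
\log_M\big(r^{1/4}g_\tau({\cal T}_R)\big)\ge\frac{jr^2/100-2\tau}{4k}\ge\frac{2^{-j}}{2000}.
\]
Since $R/32\le r\le R$, this proves (i).

\emph{Part (iii).} Let $w$ be the $2\times2\times2$ tensor with elements $1/\sqrt3$ at $100$, $010$, $001$ and zeros elsewhere. It belongs to ${\cal C}_2$, and $\|w\|_\sigma=2/3$ \cite{eu}; the real and complex spectral norms agree because $w$ is nonnegative. Put $n=\lfloor\beta d\rfloor$, and let $x_0\in{\cal C}_R$ be $w^{\otimes n}$ with $d-3n$ further factors $(1,0)^T$. Let $x$ be $x_0$ with its modes permuted uniformly at random.

Let $z$ be the $2k$-th Kronecker power of $x_0$, viewed as a $d$-dimensional tensor with mode size $4^k$. Then $\delta_k^{2k}=\|Pz\|_F^2$, where $P$ projects onto symmetric tensors. We have $P=D\,\E(vv^*)^{\otimes d}$ for a uniformly random unit vector $v$ and $D=\operatorname{rank}P\le(d+1)^{4^k}$. Hence $\delta_k^{2k}\le D\|z\|_\sigma^2$.

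The spectral norm is multiplicative under Kronecker products of nonnegative tensors \cite{zch}, so $\|z\|_\sigma=(2/3)^{2kn}$. Lemma \ref{l:mom} now gives
\[
g_\tau({\cal C}_R)\ge(3/2)^nM^{-\tau/2k}D^{-1/4k}.
\]
As $\log_2(3/2)>0.5849$, it suffices to fix $k$ with $\tau/2k\le0.004\beta$ and let $d$ grow.
\end{proof}

The bound (\ref{e:delta}) also covers polynomial tests. For a signal $Lx$ in complex white noise, the squared norm of the likelihood ratio truncated to degree $2k$ equals $\sum_{j\le2k}\E(2L^2\operatorname{Re}(x,y)_F)^j/j!$ \cite{kwb}, which is at most $e^{2L^2\delta_k}$. In this standard sense, polynomials of degree $c_\gamma R^2$ do not detect the above tensor trains when $L=o(M^{1/4-\gamma}/\sqrt R)$.

\section{Discussion}

The noise filtering effect of quantization predicted in \cite{pz} is available in polynomial time, up to an arbitrarily small power of the element count. This holds for canonical ranks up to a small power of $M$ and for every fixed Tensor-Train rank, with no hypothesis on the behavior of an approximation algorithm.

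The difference between the formats is not expected to be special to matricizations. A rank-one tensor of a fixed dimension $p$ with mode size $M^{1/p}$ becomes, after quantization, a tensor train of rank at most $M^{1/2p}$. A white noise analogue of Theorem \ref{t:cp} for tensor trains would therefore break the conjectured $M^{1/4}$ threshold of tensor PCA.

In the wireless setting of \cite{pz}, a sum of $R$ steering vectors has quantized canonical rank at most $R$. It keeps this rank when every path has its own unknown gain and phase at each binary level of the array, so that the Fourier structure is lost. Treating such a signal as a general tensor train discards the low rank of the non-consecutive unfoldings, which is exactly what Theorem \ref{t:cp} uses.

Two questions remain open. The best dependence of the noise gain on the canonical rank lies between $R^{0.58}$ and $R^{O(\log(2/\rho))}$. Also, the algorithms of Theorems \ref{t:cp} and \ref{t:tt} have large exponents, and it would be useful to extend the near-linear method of Proposition \ref{p:one} to higher ranks.

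\end{document}
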